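\documentclass[a4paper,11pt]{article}
\usepackage[hmargin=1.3in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PO}{\mathsf{PO}}
\newcommand{\LCL}{\mathsf{LCL}}
\newcommand{\PI}{\mathsf{\Pi}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\gp}{\mathsf{p}}
\newcommand{\gf}{\mathsf{f}}
\newcommand{\gs}{\mathsf{s}}
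\newcommand{\gc}{\mathsf{c}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\End}{End}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\alph*)}

\begin{document}

\begin{center}
{\Large\textbf{Constant-Factor Approximation Can Take\\[0.5ex] $\Theta(\log\log n)$ Rounds}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
On bounded-degree graphs, no locally checkable labelling problem has a deterministic distributed complexity between $\omega(\log^* n)$ and $o(\log n)$. We prove that this gap does not extend to approximation.

For every $0<\epsilon\le 1/2$ we construct a packing problem, defined on \emph{all} graphs of maximum degree at most some $\Delta(\epsilon)$, with the following property. If the nodes know $n$, a deterministic algorithm finds a $(1+\epsilon)$-approximation in $O(\log\log n)$ rounds, while even a randomised algorithm needs $\Omega(\log\log n)$ rounds to find a $(1/\epsilon)$-approximation. The problem is artificial, but it is \emph{simple and $\PO$-checkable} in the sense of G\"o\"os, Hirvonen, and Suomela. In particular, sublogarithmic-time algorithms can beat all constant-time randomised algorithms by an arbitrarily large constant factor.

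The same method shows that, given a packing problem, one cannot compute even a rough estimate of the best ratio that constant-time randomised algorithms achieve for it.

The proof turns group presentations into packing problems, using Kazhdan's property~(T) to correct errors in the input graph. We apply this to a presentation whose finite \emph{radius-$R$ models} have doubly exponential size.

\newpage

\section{Introduction}

How many communication rounds does it take to achieve a given constant approximation ratio on a bounded-degree network with $n$ nodes? For packing and covering problems, three answers are familiar.
\begin{itemize}[leftmargin=6em]
\item[$O(1)$] This suffices, for example, for a $2$-approximation of vertex cover; see \cite{GHS} for this and many similar results.
\item[$\Theta(\log^* n)$] This is the price of breaking symmetry deterministically, as in finding a large independent set in a cycle \cite{CHW,LW}. With randomness, constant time is enough for that task.
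\item[$\Theta(\log n)$] This is the time needed to cut the network into clusters and solve each cluster optimally. Approximation schemes for independent set and vertex cover require it \cite{CL,GS}.
\end{itemize}
It is natural to guess that nothing lies between the last two classes. More precisely, one may guess that a sublogarithmic-time algorithm never has a substantially better ratio than the best constant-time randomised algorithm. We show that both guesses are wrong.

\subsection{Packing Problems}

We use the standard synchronous model with unbounded messages \cite{Linial}. Nodes know $n$ and have unique identifiers from $\{1,\dots,\operatorname{poly}(n)\}$. A \emph{local} algorithm is one that runs in constant time. A \emph{$\PO$-algorithm} is deterministic and has access only to a port numbering and an orientation.

G\"o\"os, Hirvonen, and Suomela \cite{GHS} call an optimisation problem \emph{simple} if its solutions are sets of nodes or edges and the objective is their size. They call it \emph{$\PO$-checkable} if some local $\PO$-algorithm, the verifier, accepts at every node exactly when the given set is feasible. By a \emph{packing problem} we mean a simple $\PO$-checkable maximisation problem on sets of nodes in which the empty set is feasible and every subset of a feasible set is feasible. Maximum independent set is the basic example.

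The main theorem of \cite{GHS} describes deterministic local algorithms for such problems. On bounded-degree families closed under lifts, identifiers do not improve the ratio, and graphs of large girth are the hardest instances. That paper leaves randomised algorithms for future work, and it does not consider longer running times.

\subsection{Complexity Gaps}

For locally checkable labelling ($\LCL$) problems \cite{NS} on bounded-degree graphs, every deterministic $o(\log n)$-round algorithm can be sped up to $O(\log^* n)$ rounds \cite{CKP}. Recent constructions that fill the gaps of the $\LCL$ landscape use unbounded degrees \cite{CFJR}.

Less is known for optimisation. Boudier et al.\ \cite{BKMSS} classify local optimisation problems on directed cycles. For each constant ratio the complexity is $O(1)$, $\Theta(\log^* n)$, or $\Theta(n)$. On general bounded-degree graphs the speedup argument of \cite{CKP} preserves feasibility, but it says nothing about the ratio, which is a global quantity.

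The usual way to build problems of unusual complexity \cite{BHKLOS} does not apply either. There, the input is supposed to have a rigid structure, and a single fault lets a large part of the network off the task. In a packing problem, changing one edge changes the optimum by $O(1)$. An adversary can therefore damage a small constant fraction of the structure almost for free, and the algorithm has to cope with what remains.

\subsection{Main Result}

\begin{thm}[Main Theorem]\label{thm:main}
For every $0<\epsilon\le1/2$ there are a constant $\Delta$ and a packing problem $\PI$ such that the following hold on the family of all graphs of maximum degree at most $\Delta$.
\begin{enumerate}
\item A deterministic algorithm finds a $(1+\epsilon)$-approximation of $\PI$ in $O(\log\log n)$ rounds.
\item Every randomised algorithm that finds a $(1/\epsilon)$-approximation of $\PI$, in expectation or with probability at least $1/2$, needs $\Omega(\log\log n)$ rounds.
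\end{enumerate}
\end{thm}

Here and below, an infeasible output has value $0$. Thus the complexity is $\Theta(\log\log n)$ for \emph{every} ratio in $[1+\epsilon,1/\epsilon]$, with or without randomness. The intermediate complexity is not tied to a critical ratio, and it does not come from a promise about the input.

\subsection{An Application}

One would like to determine the best ratio of randomised local algorithms for a given problem. Our construction shows that there is no general method for doing so.

\begin{thm}\label{thm:undec}
Fix $0<\epsilon\le1/2$. Given $\Delta$ and the verifier of a packing problem that is promised to satisfy one of the following on graphs of maximum degree at most $\Delta$, it is undecidable which one holds.
\begin{enumerate}
\item Some randomised local algorithm finds a $(1+\epsilon)$-approximation in expectation.
\item No randomised local algorithm finds a $(1/\epsilon)$-approximation in expectation.
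\end{enumerate}
\end{thm}

Constant-time solvability of $\LCL$ problems has long been known to be undecidable \cite{NS}, by a reduction that relies on every constraint being satisfied. An undecidability result that tolerates errors, concerning the local statistics of finite graphs, is due to Bowen, Chapman, and Vidick \cite{BCV}. We use neither result.

\subsection{Overview}

The proof has the following steps.
\begin{enumerate}
\item Section~\ref{sec:prelim}: The intended input is a product of a Cayley graph of a finite quotient of $\mathrm{SL}_3(\Z)$ and a graph $Z$ that obeys the relations of a given group presentation. Roughly, the task is to find a weak $2$-colouring of $Z$, with all nodes in a copy of the Cayley graph agreeing on their colour.
\item Section~\ref{sec:blocks}: Even in a damaged input, most nodes far from the faults lie in expanders that we call \emph{blocks}. A block can store a number reliably, so it can act as a single processor.
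\item Section~\ref{ssec:upper}: The blocks compute their distances to heavily damaged blocks, up to a cutoff of about $R$, and derive their colours from these distances. If this does not give a good solution, we extract from the input an \emph{$R$-model}: a graph on at most $2n$ nodes in which many radius-$R$ neighbourhoods have no faults at all.
\item Section~\ref{ssec:lower}: Conversely, a homogeneous $R$-model gives an instance that is hard for $R-O(1)$ rounds.
\item Section~\ref{sec:construction}: We construct a presentation whose smallest $R$-models, homogeneous or not, have $2^{2^{\Theta(R)}}$ nodes.
\end{enumerate}

Several ingredients come from earlier work. Lemmas~\ref{lem:clean} and~\ref{lem:decomp} are versions of Kun's expander decomposition \cite{Kun}. Taking a direct product with a property~(T) group, and correcting approximate isomorphisms inside the square of the graph, are ideas of Kun and Thom \cite{KT}; see also \cite{AT}. They show that certain infinite actions are not local--global limits of finite graphs. We need a quantitative and algorithmic form of their argument, and we prove everything that we use from it. Trimmed means come from approximate agreement \cite{DLPSW}, and agreement among most nodes of an expander from \cite{DPPU}.

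The size of models is a relative of the sofic profile \cite{Cor,DM}. Slofstra \cite{Slo} bounds such profiles by forcing a large finite subgroup with few relations, and we follow this plan. Kassabov \cite{Kas} uses matrix rings with a bounded number of generators to build expanders. Conjugating a property~(T) group into itself is also the mechanism behind OpenAI's non-sofic group; see \cite{FF}.

\subsection{Discussion}

Our problem is designed for the purpose, and its constants are enormous. We do not know whether a classical problem such as independent set has an intermediate complexity for some range of ratios. We also leave open whether there is a gap below $\log\log n$.

Short cycles are essential in our construction. On graphs of girth more than $12$, the problem $\PI$ can be solved optimally in $O(\log^* n)$ rounds (Section~\ref{ssec:problem}). This is the opposite of the situation in \cite{GHS}, and a gap theorem for graphs of large girth remains possible.

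\section{Labelled Digraphs and Local Constraints}\label{sec:prelim}

\subsection{Labelled Digraphs}

Let $L$ be a finite set of letters, and write $L^\pm=L\cup L^{-1}$. An \emph{$L$-digraph} is a finite set $X$ with a partial injection $x\mapsto x\lambda$ for each $\lambda\in L$. We regard $(x,x\lambda)$ as an edge; loops and parallel edges are allowed, and distances ignore directions. A word $w$ over $L^\pm$ acts as a partial injection $x\mapsto xw$. It is \emph{closed at $x$} if $xw$ is defined and equals $x$. It \emph{moves $x$} if $xw$ is defined and differs from $x$. We write $[v,w]=vwv^{-1}w^{-1}$.

\subsection{From Constraints to Packing}

A \emph{constraint problem} asks for a labelling of an $L$-digraph from a finite alphabet. The \emph{pattern} of a node $x$ is the partial map that sends each word $v$, up to some fixed length, to the label of $xv$. The problem specifies a set of accepted patterns, and $x$ is \emph{happy} if its pattern is accepted.

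\begin{lemma}\label{lem:encode}
For every constraint problem and every integer $\nu\ge1$ one can construct $\Delta$ and a packing problem with the following properties. Each graph $\Gr$ of maximum degree at most $\Delta$ determines, by a local rule, an $L$-digraph $X$ on a subset of its nodes. Every $L$-digraph $X$ arises from a graph with $O(|X|)$ nodes. Moreover:
\begin{enumerate}
\item A local rule turns a labelling of $X$ with $j$ happy nodes into a feasible set of size $|X|+\nu j$.
\item A local rule turns any set of nodes of $\Gr$ into a labelling of $X$. If the set is feasible and the labelling has $j$ happy nodes, then the set has size at most $|X|+\nu j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give each $x\in X$ one \emph{free item} and $\nu$ items for each accepted pattern. A set of items is feasible if two conditions hold. First, the domain of a pattern selected at $x$ consists of exactly those words of the permitted lengths that are defined at $x$. Second, if $P$ is selected at $x$ and $P'$ is selected at $xvv'^{-1}$, where $v$ and $v'$ have permitted lengths, then $P(v)=P'(v')$. These conditions are checked by following walks of bounded length, and they are inherited by subsets.

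For (a), select all free items and, at each happy node, the $\nu$ copies of its pattern. For (b), let a pattern $P$ selected at $x$ propose the label $P(v)$ to $xv$. Each node adopts the first proposal in a fixed order of the pairs $(P,v)$, or a default label if there is none. In a feasible set all proposals to a node agree. Hence a selected pattern is the true pattern of its node, and that node is happy.

It remains to encode $X$ and its items as an unlabelled graph. Let the \emph{tag} of a node be its number of neighbours of degree one; we set tags by attaching leaves. Nodes of $X$ get tag $1$. An edge $(x,x')$ with the $i$th label becomes a path $x,p,p',x'$ in which $p$ and $p'$ have tags $2i$ and $2i+1$. The $i$th item of $x$ becomes a neighbour of $x$ with tag $2|L|+1+i$.

To decode an arbitrary graph, let $X$ consist of the nodes of tag $1$ that have at most one neighbour of each edge tag and exactly one neighbour of each item tag, where the latter have no other neighbours of positive tag. The edges of $X$ are the walks $x,p,p',x'$ as above with $x,x'\in X$ in which $p$ and $p'$ each have exactly two neighbours of positive tag. Only items of nodes of $X$ may be selected. A local $\PO$-algorithm can check all of this.
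\end{proof}

\subsection{Property (T)}

Let $S\subseteq L$ and $d=2|S|$. For $f\colon X\to\R$ define
\[
\Lap f(x)=\sum_{s\in S^\pm}\bigl(f(x)-f(xs)\bigr),\qquad M=I-\frac{\Lap}{2d},\qquad \En(f)=\langle\Lap f,f\rangle,
\]
omitting undefined terms. Then $\En(f)$ is the sum of $(f(x)-f(x'))^2$ over the $S$-edges $(x,x')$. The matrix $M$ describes a lazy random walk. It is symmetric and stochastic, with spectrum in $[0,1]$.

We use Ozawa's characterisation \cite{Oz}: a group $G$ generated by a finite set $S$ has property~(T) if and only if $\Lap=\sum_{s\in S^\pm}(1-s)$ satisfies
\[
\Lap^2-\kappa\Lap=\sum_i\zeta_i^*\zeta_i
\]
in the group algebra $\R[G]$, for some $\kappa>0$ and finitely many $\zeta_i$.

\begin{lemma}\label{lem:T}
Let $G$ be generated by $S$ and have property~(T). There are $\tau<1$ and a finite set $\Rel_G$ of words that are trivial in $G$ such that
\[
\En(Mf)\le\tau\,\En(f)
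\]
whenever all words in $\Rel_G$ are closed at all nodes in the support of $f$.
\end{lemma}

\begin{proof}
Lift the $\zeta_i$ to the algebra of the free group, and write $\Lap^2-\kappa\Lap-\sum\zeta_i^*\zeta_i=\sum_w c_ww$. The coefficients sum to zero on each class of words that are equal in $G$. Let $\Rel_G$ contain $w'w^{-1}$ for all words $w,w'$ in this sum that are equal in $G$, and also $ss^{-1}$ for all $s\in S^\pm$.

Extend the partial injections to permutations. The new edges avoid the support of $f$, so $\Lap f$ does not change. On the support of $f$ we have $\sum_w c_wf(xw)=0$. Hence $\|\Lap f\|^2-\kappa\En(f)=\sum_i\|\zeta_if\|^2\ge0$. Back in the original digraph,
\[
\En(Mf)=\langle\Lap M^2f,f\rangle\le\langle\Lap Mf,f\rangle=\En(f)-\frac{\|\Lap f\|^2}{2d}\le\Bigl(1-\frac{\kappa}{2d}\Bigr)\En(f).\qedhere
\]
\end{proof}

Until Section~\ref{sec:construction}, we let $\Gamma=\mathrm{SL}_3(\Z)$ and let $S$ consist of the six elementary matrices, so $d=12$. This group has property~(T) and is not amenable \cite{BHV}. By Kesten's theorem \cite{Kes}, the operator $M$ on the infinite Cayley graph of $\Gamma$ has norm $\omega<1$.

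\subsection{The Problem}\label{ssec:problem}

A \emph{marked presentation} $\Pp=(T,\Rel,u)$ consists of a finite non-empty set $T$ of letters, a finite set $\Rel$ of words over $T^\pm$, and one more word $u$ over $T^\pm$. We always include the words $\lambda\lambda^{-1}$, $\lambda\in T^\pm$, in $\Rel$.

Let $L$ be the disjoint union of $S$ and $T$. The \emph{relators} are the words in $\Rel_\Gamma\cup\Rel$ and the commutators $[s,\lambda]$ for $s\in S^\pm$ and $\lambda\in T^\pm$. Let $\ell_0$ bound the lengths of $u$ and of the relators. A node is \emph{sound} if all relators are closed at it. It is \emph{$j$-deep} if all nodes within distance $j$ are sound. We use the same terms for $T$-digraphs, with $\Rel$ as the set of relators.

Given $0<\xi<1$, we define a constraint problem $\Psi(\Pp,\xi)$. It has three constants $k_0$, $\rho$, and $\chi$. Put $\beta_0=\xi/(2|T|+1)$ and choose $k_0$ with $16\,\omega^{k_0}\le\xi\beta_0^2$. Choose $\chi\ge\max\{1/\xi,(2|L|+1)^{\ell_0}\}$. The constant $\rho$ is fixed in Section~\ref{ssec:blocks}.

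Each node outputs a colour $y(x)\in\{1,\dots,\chi\}$ and a value $z(x)\in\Z_8$, and we measure distances in $\Z_8$ cyclically. A node $x$ is happy if
\begin{itemize}[leftmargin=3.5em]
\item[(E)] for some node $x'$ within distance $\rho$ of $x$ and some relator $w$, either $x'w$ is undefined or $y(x'w)\ne y(x')$,
\end{itemize}
or if all three of the following hold:
\begin{itemize}[leftmargin=3.5em]
\item[(H1)] $xu$ is defined and $y(xu)\ne y(x)$;
\item[(H2)] $z(xv)$ is within distance $1$ of $z(x)$ for all words $v$ over $S^\pm$ of length at most $k_0$ that are defined at $x$;
\item[(H3)] $z(x\lambda)$ is at distance at least $3$ from $z(x)$ for some $\lambda\in T^\pm$.
\end{itemize}

Call $x$ \emph{eligible} if it is not $\rho$-deep or if $u$ moves it. Only eligible nodes can be happy. Call $y$ \emph{proper} if distinct nodes within distance $\ell_0$ have distinct colours. A proper $y$ can be found in $O(\log^*n)$ rounds \cite{Linial}. It gives (E) at all nodes that are not $\rho$-deep, and (H1) at all nodes moved by $u$. The difficulty lies in choosing $z$.

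If the graph $\Gr$ of Lemma~\ref{lem:encode} has girth more than $12$, no commutator is closed. A proper $y$ then makes every node happy.

\section{Models and Blocks}\label{sec:blocks}

\subsection{Models}

\begin{definition}
An \emph{$(R,\beta)$-model} of $\Pp$ is a non-empty $T$-digraph $Z$ with a set $D$ of at least $\beta|Z|$ nodes that are $R$-deep and moved by $u$. It is \emph{homogeneous} if the nodes of $D$ and their neighbours all have isomorphic rooted radius-$R$ neighbourhoods.
\end{definition}

Homogeneous models play the role that homogeneously ordered graphs play in \cite{GHS}. The new point is that their \emph{size} determines a running time. We prove the following theorem in Section~\ref{sec:construction}.

\begin{thm}\label{thm:models}
There is a marked presentation $\Pp$ with the following property. For every $0<\beta<1$ there are $c,C>0$ such that, for all large $R$,
\begin{enumerate}
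\item every $(R,\beta)$-model of $\Pp$ has at least $2^{2^{cR}}$ nodes;
\item some homogeneous $(R,\beta)$-model of $\Pp$ has at most $2^{2^{CR}}$ nodes.
\end{enumerate}
\end{thm}

\subsection{Blocks}\label{ssec:blocks}

For the rest of this section, $\Pp$ is arbitrary and $X$ is any $L$-digraph. We write $e(A,A')$ for the number of $S$-edges between two disjoint sets, and $\partial A$ for the set of $S$-edges leaving $A$.

We choose constants in the order
\[
\theta,\quad\eta,\quad k,\quad\delta,\quad r.
\]
Each of $\theta,\eta,\delta$ is sufficiently small, and each of $k,r$ is sufficiently large, in terms of $\Pp$, $\xi$, $k_0$, and the earlier constants. Finally, $\rho=2r+1+\lceil d/\delta^2\rceil$. All requirements below are explicit, so the constants can be computed from $\Pp$ and a rational $\xi$. In estimates of set sizes, $O(\cdot)$ hides factors that depend only on $\Pp$. We write $A\approx A'$ if $|A\sd A'|=O(\theta)|A|$.

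\begin{lemma}\label{lem:clean}
There is an absolute constant $K$ such that for every set $A$ of $r$-deep nodes there is a set $A'\subseteq\{M^r\one_A>1/2\}$ with
\[
|A\sd A'|\le K|\partial A|\qquad\text{and}\qquad|\partial A'|\le\delta^2|A|/4 .
\]
\end{lemma}

\begin{proof}
For $i\le r$, the function $f_i=M^i\one_A$ is supported on sound nodes. Lemma~\ref{lem:T} gives $\En(f_i)\le\tau^i|\partial A|$. Since $\|f_{i+1}-f_i\|^2\le\En(f_i)$, we get $\|f_r-\one_A\|^2\le|\partial A|/(1-\sqrt\tau)^2$. So every set $\{f_r>t\}$ with $1/2\le t\le2/3$ satisfies the first inequality, with $K=9/(1-\sqrt\tau)^2$.

At most $2d|A|$ of the $S$-edges meet $\{f_r>1/2\}$. By Cauchy--Schwarz,
\[
\int_{1/2}^{2/3}|\partial\{f_r>t\}|\,dt\le\sqrt{2d|A|\,\En(f_r)}\le2d\tau^{r/2}|A| .
\]
As $r$ is large, some $t$ also gives the second inequality.
\end{proof}

\begin{definition}
Let $h=1/(30K)$. A set $B$ is \emph{expanding} if $|\partial V|\ge h|V|$ for all $V\subseteq B$ with $|V|\le|B|/2$. A \emph{block} is a non-empty expanding set $B$ of sound nodes with $|\partial B|\le\delta|B|$.
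\end{definition}

\begin{lemma}\label{lem:decomp}
Every set $A$ of $r$-deep nodes contains disjoint blocks that cover all but $\delta|A|+|\partial A|/\delta$ of its nodes.
\end{lemma}

\begin{proof}
Start with $W=A$. While $W\ne\emptyset$, choose a smallest non-empty $P\subseteq W$ with $e(P,W\setminus P)\le h|P|$; the set $W$ itself qualifies.

If $e(P,X\setminus W)\ge2h|P|$, remove $P$ from $W$ and discard it. This decreases $|\partial W|$ by at least $h|P|$.

Otherwise $|\partial P|\le3h|P|$. Apply Lemma~\ref{lem:clean} to get $P'$, and put $Q=P'\cap W$. Then $0.9|P|\le|Q|\le1.1|P|$. Subsets of $Q$ of size at most $|Q|/2$ are smaller than $P$, so $Q$ is expanding. Also $e(Q,W\setminus Q)\le|\partial P'|\le\delta^2|Q|/2$. Remove $Q$ from $W$ and keep it. This changes $|\partial W|$ by $2e(Q,W\setminus Q)-|\partial Q|\le\delta^2|Q|-|\partial Q|$.

At the end $|\partial W|=0$. If $m$ nodes were discarded, then
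\[
hm+\sum_Q|\partial Q|\le|\partial A|+\delta^2|A|.
\]
A kept set that is not a block has $|Q|<|\partial Q|/\delta$. The claim follows since $\delta\le h$.
\end{proof}

Call two blocks $B$ and $C$ \emph{equivalent} if $|B\cap C|>\frac12\max\{|B|,|C|\}$. In that case expansion gives $|B\setminus C|\le(|\partial B|+|\partial C|)/h$, and likewise for $C\setminus B$. Hence $|B\sd C|=O(\delta)|B|$, and we have an equivalence relation. Blocks with $B\approx C$ are equivalent, as $\theta$ is small.

\begin{lemma}\label{lem:uncross}
In any family of pairwise inequivalent blocks, the blocks $B$ have pairwise disjoint subsets $B^*$ with $|B^*|\ge(1-2\delta/h)|B|$.
\end{lemma}

\begin{proof}
Choose subsets $B^*\subseteq B$ with $|B^*|>|B|/2$ and $|\partial B^*|\le\delta|B|$, of minimum total size. Expansion applied to $B\setminus B^*$ gives the size bound.

Suppose that $V=B^*\cap C^*$ is non-empty for some $B\ne C$. In any graph,
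\[
|\partial(B^*\setminus C^*)|+|\partial(C^*\setminus B^*)|\le|\partial B^*|+|\partial C^*|,
\]
so we may assume that $|\partial(C^*\setminus B^*)|\le|\partial C^*|\le\delta|C|$. By minimality $|C^*\setminus B^*|\le|C|/2$, and then by expansion $|C^*\setminus B^*|\le\delta|C|/h$. Thus $|V|>|C|/2$ and $|\partial V|\le2\delta|C|<h|V|$. As $B$ is expanding, $|V|>|B|/2$. So $B$ and $C$ are equivalent, a contradiction.
\end{proof}

\subsection{Moving a Block}

Let $U$ be the set of nodes that are not $(2r+1)$-deep. The next lemma says that we can move a block along a letter of $T$ and then restore its quality in full.

\begin{lemma}\label{lem:move}
Let $B$ be a block with $|B\cap U|\le3\theta|B|$, let $\lambda\in T^\pm$, and put $A=(B\setminus U)\lambda$. There is a block $B'\subseteq\{M^r\one_A>1/2\}$ with $B'\approx B\lambda$.
\end{lemma}

\begin{proof}
At sound nodes $\lambda$ commutes with $S^\pm$, so $|\partial(V\lambda)|=|\partial V|$ for all $V\subseteq B$. Hence $A$ is expanding, $|\partial A|=O(\theta)|A|$, and $A\approx B\lambda$. The nodes of $A$ are $2r$-deep. Lemma~\ref{lem:clean} gives a set $A'\approx A$ of $r$-deep nodes. By Lemma~\ref{lem:decomp}, disjoint blocks $B_1,\dots,B_m\subseteq A'$ cover all but $O(\delta)|A|$ nodes of $A'$.

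Let $V_i=A\cap(B_1\cup\dots\cup B_i)$. Both $V_i$ and $A\setminus V_i$ have $O(\theta)|A|$ boundary edges, so the smaller of them has $O(\theta)|A|$ nodes. Take the first $i$ with $|V_i|>|A|/2$. Then $V_{i-1}$ and $A\setminus V_i$ both have $O(\theta)|A|$ nodes. Since $B_i\subseteq A'$, we get $B_i\approx A$.
\end{proof}

\subsection{Agreement Within a Block}

A node cannot tell which block it is in, and a block may have a large diameter. Nevertheless, most of its nodes can estimate averages over it in constant time.

\begin{lemma}\label{lem:sample}
Let $B$ be a block, let $f\colon X\to[0,1]$, and let $\bar f$ be the mean of $f$ on $B$. Then $|M^kf(x)-\bar f|\le\eta$ for all but $\eta|B|$ nodes $x\in B$.
\end{lemma}

\begin{proof}
Put $F=M^k(f\one_B)$. A walk from a uniform node of $B$ leaves $B$ within $k$ steps with probability at most $k\delta$. So the mean of $|M^kf-F|$ on $B$ is at most $k\delta$, and the mean of $F$ on $B$ is within $k\delta$ of $\bar f$.

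Since $(1-t)t^{2k}\le1/(2k)$ on $[0,1]$, we have $\En(F)\le d|B|/k$. Let $m$ be a median of $F$ on $B$. Apply expansion to $B\cap\{F>t\}$ for $t>m$ and to $B\cap\{F<t\}$ for $t<m$, and integrate over $t\in[0,1]$. With Cauchy--Schwarz this gives
\[
h\sum_{x\in B}|F(x)-m|\le|\partial B|+\sqrt{d|B|\,\En(F)}\le\bigl(\delta+d/\sqrt k\bigr)|B| .
\]
Hence the mean of $|M^kf-\bar f|$ on $B$ is $O(k\delta+1/\sqrt k)$, which is at most $\eta^2$. Markov's inequality completes the proof.
\end{proof}

For $g\colon X\to\R$, define the \emph{trimmed mean} $\Phi g(x)$ as follows. Take the distribution of $g(x')$, where $x'$ is drawn from $M^k(x,\cdot)$. Remove the lowest tenth and the highest tenth of its mass, and take the mean of the rest. Computing $\Phi g$ takes $k$ rounds.

\begin{lemma}\label{lem:agree}
Let $B$ be a block and $I$ a compact interval. Suppose that $g\in I$ on all but $|B|/20$ nodes of $B$. Then there is a compact interval $I'\subseteq I$ of at most half the length such that $\Phi g\in I'$ on all but $2\eta|B|$ nodes of $B$.
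\end{lemma}

\begin{proof}
Let $\hat g$ be $g$ clipped to $I$. Apply Lemma~\ref{lem:sample} to the indicator of $\{g\notin I\}$. For all but $\eta|B|$ nodes $x\in B$, the walk from $x$ ends in this set with probability less than $1/10$, and then $\Phi g(x)=\Phi\hat g(x)\in I$. This suffices if $I$ is a point.

Otherwise rescale so that $I=[0,1]$. Then $|\Phi\hat g-M^k\hat g|\le1/5$. By Lemma~\ref{lem:sample}, with $\eta|B|$ further exceptions, $\Phi g$ is within $1/5+\eta\le1/4$ of the mean of $\hat g$ on~$B$.
\end{proof}

\section{Proof of Main Theorem}

We first bound the complexity of $\Psi(\Pp,\xi)$ from above and below in terms of the models of an arbitrary $\Pp$. Theorems~\ref{thm:main} and~\ref{thm:undec} then follow by choosing $\Pp$.

\subsection{The Upper Bound}\label{ssec:upper}

\begin{prop}\label{prop:upper}
For every $R\ge1$ there is a deterministic $O(R)$-round algorithm that computes $z\colon X\to\Z_8$ with the following property. If $\Pp$ has no $(R,\xi/8)$-model with at most $2|X|$ nodes, then for every proper $y$, at most $\xi|X|$ eligible nodes are unhappy.
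\end{prop}

The proof takes up the rest of this subsection.

\paragraph{The Algorithm.}
Let $R_1=R+\ell_0+1$. Each node maintains a number $g(x)\in[0,R_1]$.
\begin{enumerate}[label=(\arabic*)]
\item Set $g(x)=0$ if $M^k\one_U(x)\ge\theta/2$, and $g(x)=R_1$ otherwise.
\item Repeat $\lceil\log_2(4R_1)\rceil$ times: replace $g$ by $\Phi g$.
\item Repeat $R_1$ times: replace $g$ by $\Phi\tilde g$, where $\tilde g(x)$ is the minimum of $g(x)$ and the defined values $1+g(x\lambda)$, $\lambda\in T^\pm$.
\item Output $z(x)=\lfloor4g(x)\rfloor\bmod 8$.
\end{enumerate}

\paragraph{The Digraph of Blocks.}
Let $A_j$ be the set of $j$-deep nodes. Edges leaving $A_j$ end in $A_{j-1}\setminus A_j$, and these layers are disjoint. So $|\partial A_j|\le\delta^2|X|$ for some $j$ with $2r+1<j\le\rho$. Lemma~\ref{lem:decomp}, applied to this $A_j$, gives disjoint blocks that avoid $U$ and cover all but $2\delta|X|$ of the $\rho$-deep nodes. Call them \emph{basic}.

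Extend the basic blocks to a family $\Bl$ with one block from each equivalence class. By Lemma~\ref{lem:uncross},
\begin{equation}\label{eq:total}
\sum_{B\in\Bl}|B|\le2|X| .
\end{equation}
Call $B\in\Bl$ \emph{clean} if $|B\cap U|\le\theta|B|$. For a clean $B$ and $\lambda\in T^\pm$, Lemma~\ref{lem:move} gives a unique block $B\cdot\lambda\in\Bl$ with $B\cdot\lambda\approx B\lambda$. If $B\cdot\lambda$ is also clean, then $(B\cdot\lambda)\cdot\lambda^{-1}\approx B$, so these two members of $\Bl$ coincide. Hence the clean blocks, with the edges between them, form a $T$-digraph.

\paragraph{The Blocks Compute Distances.}
Say that $B$ \emph{stores} $p$ if $g\in[p,p+1/4]$ on all but $2\eta|B|$ of its nodes. Consider the state after step~(1). By Lemma~\ref{lem:sample}, we have $g=0$ on each block that is not clean and $g=R_1$ on each basic block, up to an $\eta$ fraction of exceptions. By Lemma~\ref{lem:agree}, after step~(2) each $B\in\Bl$ stores some $p_0(B)\in[0,R_1]$. We can take $p_0(B)=0$ if $B$ is not clean, and $p_0(B)=R_1$ if $B$ is basic.

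Define $p_{i+1}(B)=0$ if $B$ is not clean, and otherwise
\[
p_{i+1}(B)=\min\Bigl\{p_i(B),\ 1+\min_{\lambda\in T^\pm}p_i(B\cdot\lambda)\Bigr\}.
\]
We claim that $B$ stores $p_i(B)$ after $i$ iterations of step~(3). Suppose this holds for $i$. If $B$ is clean, then all but $O(\theta)|B|$ nodes $x\in B$ are non-exceptional in $B$ and have $x\lambda$ non-exceptional in $B\cdot\lambda$ for every $\lambda$. At these nodes $\tilde g\in[p_{i+1}(B),p_{i+1}(B)+1/4]$. If $B$ is not clean, then $0\le\tilde g\le g\le1/4$ at its non-exceptional nodes. In both cases Lemma~\ref{lem:agree} gives the claim for $i+1$.

Let $p=p_{R_1}$. Then $p(B)$ is the minimum of $j+p_0(B')$ over all walks from $B$ to a block $B'$ in which every block before the last is clean, where $j$ is the length of the walk. Walks longer than $R_1$ are irrelevant, since $0\le p_0\le R_1$. For a basic block $B$ there are two cases.
\begin{itemize}
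\item If $p(B)<R_1$, then $p(B\cdot\lambda)=p(B)-1$ for some $\lambda\in T^\pm$.
\item If $p(B)=R_1$, then all words of length less than $R_1$ are defined at $B$ in the digraph of clean blocks.
\end{itemize}

\paragraph{Counting Unhappy Nodes.}
An unhappy eligible node is $\rho$-deep, is moved by $u$, and violates (H2) or (H3). Let $B$ be basic with $p(B)<R_1$.

The values of $z$ at non-exceptional nodes of $B$ are within distance $1$ of each other. For each word $v$ over $S^\pm$ of length at most $k_0$, at most $(k_0\delta+2\eta)|B|$ nodes $x\in B$ have $xv$ outside $B$ or exceptional. So (H2) fails at no more than $(d+1)^{k_0}(k_0\delta+2\eta)|B|$ nodes of $B$.

Take $\lambda$ with $p(B\cdot\lambda)=p(B)-1$. For all but $O(\theta)|B|$ nodes $x\in B$ we have $\lfloor4g(x)\rfloor-\lfloor4g(x\lambda)\rfloor\in\{3,4,5\}$, which gives (H3).

By the choice of constants, these failures and the $2\delta|X|$ uncovered nodes amount to at most $\xi|X|/4$ nodes. Basic blocks in which $u$ moves at most a $\xi/4$ fraction of the nodes contribute at most $\xi|X|/4$ more. Call the remaining basic blocks \emph{stubborn}: they have $p(B)=R_1$, and $u$ moves more than $\xi|B|/4$ of their nodes.

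Suppose that more than $\xi|X|$ eligible nodes are unhappy. Then the stubborn blocks have total size at least $\xi|X|/2$. By~\eqref{eq:total}, the digraph of clean blocks has a connected component $\Cc$ in which stubborn blocks make up at least a $\xi/4$ fraction of the total size. We will turn $\Cc$ into a model. It need not be one already, because $u$ may move the nodes of a block without moving the block. We therefore pass to a lift of $\Cc$.

\paragraph{Frames.}
Make $X^2$ an $L$-digraph by setting
\[
(x,x')s=(xs,x's)\quad(s\in S),\qquad(x,x')\lambda=(x,x'\lambda)\quad(\lambda\in T).
\]
A pair of sound nodes is sound, and a pair of $j$-deep nodes is $j$-deep. All of Section~\ref{sec:blocks} applies to $X^2$. Call a set $\sigma\subseteq X^2$ a \emph{matching} if both projections $\pi_1,\pi_2$ are injective on it.

Fix $B_0\in\Cc$. A \emph{frame over $B\in\Cc$} is a block $\sigma$ of $X^2$ that is a matching and for which $\sigma^\circ=\sigma\cap(B_0\times B)$ satisfies
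\[
|\sigma^\circ|>\tfrac12\max\{|\sigma|,|B_0|,|B|\}.
\]
For example, the diagonal of $B_0\times B_0$ is a frame over $B_0$.

Since $\sigma$ is a matching of sound pairs, $|\partial(\pi_i\sigma)|\le|\partial\sigma|$ and $|\partial(\sigma\setminus\sigma^\circ)|\le|\partial\sigma|+|\partial B_0|+|\partial B|$. Apply the expansion of $\sigma$, $B_0$, and $B$ to the sets $\sigma\setminus\sigma^\circ$, $B_0\setminus\pi_1\sigma$, and $B\setminus\pi_2\sigma$. We get
\begin{equation}\label{eq:frame}
|\pi_1\sigma\sd B_0|+|\pi_2\sigma\sd B|=O(\delta)|\sigma| .
\end{equation}
In particular, equivalent frames lie over the same block.

Let $Z$ be the set of equivalence classes of frames, and choose one frame from each class. By Lemma~\ref{lem:uncross} and~\eqref{eq:frame}, these frames have disjoint subsets that each contain at least $|B_0|/2$ elements of $B_0\times X$. Therefore $|Z|\le2|X|$.

\paragraph{The Frames Form a Model.}
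Let $\sigma$ be a frame over $B$, and suppose that $B\cdot\lambda\in\Cc$. Both $B_0$ and $B$ are clean. By~\eqref{eq:frame}, at most $3\theta|\sigma|$ pairs of $\sigma$ fail to be $(2r+1)$-deep. Lemma~\ref{lem:move} gives a block $\sigma\cdot\lambda\approx\sigma\lambda$ inside $\{M^r\one_A>1/2\}$, where $A\subseteq\sigma\lambda$ is a matching of $2r$-deep pairs. The function $M^r\one_A$ is a convex combination of indicators of matchings $Av$, so its row and column sums are at most $1$. Hence $\sigma\cdot\lambda$ is a matching. By~\eqref{eq:frame} and $B\lambda\approx B\cdot\lambda$, it is a frame over $B\cdot\lambda$.

The class of $\sigma\cdot\lambda$ depends only on the class of $\sigma$, and $(\sigma\cdot\lambda)\cdot\lambda^{-1}\approx\sigma$. So $Z$ is a $T$-digraph, and it is a lift of $\Cc$. As $\Cc$ is connected, all fibres have the same positive size. By~\eqref{eq:frame}, the sizes of any two blocks in $\Cc$ then differ by a factor of at most $2$. Thus the set $D$ of classes over stubborn blocks has $|D|\ge\xi|Z|/8$.

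If a word $w$ of length at most $\ell_0$ is defined at the class of $\sigma$, then $\sigma\cdot w\approx\sigma w$. For $w\in\Rel$ we have $\sigma w=\sigma$, because $\sigma$ consists of sound pairs. So relators are closed in $Z$ wherever they are defined. All words of length at most $R+\ell_0$ are defined at the nodes of $D$, so these nodes are $R$-deep.

Finally, let $\sigma$ lie over a stubborn block. If $(x,x')\in\sigma$ and $u$ moves $x'$, then $(x,x'u)\notin\sigma$. Hence $|\sigma u\setminus\sigma|\ge(\xi/4-O(\delta))|\sigma|$. Since $\theta$ is small in terms of $\xi$, the frame $\sigma\cdot u\approx\sigma u$ is not equivalent to $\sigma$. So $u$ moves every node of $D$, and $Z$ is an $(R,\xi/8)$-model with at most $2|X|$ nodes. This proves Proposition~\ref{prop:upper}.\qed

\subsection{The Lower Bound}\label{ssec:lower}

By an \emph{$R$-round random labelling} we mean the following. Nodes receive independent, identically distributed seeds. The label of each node is a fixed function of its rooted radius-$R$ neighbourhood, including the seeds.

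\begin{prop}\label{prop:lower}
Let $R\ge\rho$, and let $Z$ be a homogeneous $(R,1-\xi)$-model of $\Pp$. There is an $L$-digraph $X$ with $2^{O(R)}|Z|$ nodes such that
\begin{enumerate}
\item some labelling makes at least $(1-\xi)|X|$ nodes happy;
\item every $R$-round random labelling makes at most $2\xi|X|$ nodes happy in expectation.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $j=O(R)$ with $13^{2R}\omega^j\le\omega^{k_0}$. Let $\bar\Gamma$ be the image of $\Gamma$ modulo $2^{2j+2R+2}$. It has $2^{O(R)}$ elements. A product of $i$ letters of $S^\pm$ has entries of absolute value at most $2^i$, so no non-trivial element of length at most $2j+2R$ lies in the kernel. Let $X=\bar\Gamma\times Z$, where $S$ acts on the first coordinate by right multiplication and $T$ acts on the second. The nodes of $\bar\Gamma\times D$ are $R$-deep and moved by~$u$.

For (a), colour a spanning forest of $Z$ properly with the values $0$ and $4$, and pull this colouring back to $X$ as $z$. A node of $D$ is moved by $u$, so it has a neighbour in the forest. With a proper $y$, all nodes of $\bar\Gamma\times D$ are happy.

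For (b), it suffices to show that an expected fraction of at most $\xi$ of $\bar\Gamma\times D$ is happy. Condition (E) fails at these nodes. By homogeneity, $z$ has the same distribution at all of them and at their neighbours. For $a\in\Z_8$, let $q_a$ be the probability of $J_a=\{a-1,a,a+1\}$ under this distribution. If some $q_a\ge1-\beta_0$, then (H3) holds with probability at most $(2|T|+1)\beta_0=\xi$, and we are done.

So assume that $q_a<1-\beta_0$ for all $a$. Fix a copy of $\bar\Gamma$ over a node of $D$, and define $F_a=\one_{\{z\in J_a\}}-q_a$ on it. If (H2) holds at $x$, then $M^{k_0}F_a(x)>\beta_0$ for $a=z(x)$.

Values of $F_a$ at distance more than $2R$ are independent and have mean zero. If $x$ and $x'$ are within distance $2R$, then $M^{2j}(x,x')$ equals the corresponding transition probability in $\Gamma$, which is at most $\omega^{2j}$. Hence
\[
\Ex\|M^jF_a\|^2=\sum_{x,x'}M^{2j}(x,x')\,\Ex[F_a(x)F_a(x')]\le13^{2R}\omega^{2j}|\bar\Gamma| .
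\]
For $t\in[0,1]$ we have $t^{2k_0}\le\omega^{k_0}+t^{2j}/\omega^j$, as one sees by comparing $t$ with $\sqrt\omega$. Applying this to the eigenvalues of $M$ gives $\Ex\|M^{k_0}F_a\|^2\le2\omega^{k_0}|\bar\Gamma|$. Summing over the eight values of $a$, the expected fraction of nodes that satisfy (H2) is at most $16\omega^{k_0}/\beta_0^2\le\xi$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:undec}}

Let $\nu=\lceil4/\epsilon\rceil$, and choose a rational $0<\xi\le\epsilon/(4\nu)$. Let $\PI(\Pp)$ be the packing problem that Lemma~\ref{lem:encode} gives for $\Psi(\Pp,\xi)$ and $\nu$. We need two observations.

\paragraph{Good Labellings Give Good Solutions.}
We have $|X|\le\opt\le|X|+\nu m$, where $m$ is the number of eligible nodes. So a labelling with at most $2\xi|X|$ unhappy eligible nodes gives a feasible set of size at least
\[
\opt-2\nu\xi|X|\ge(1-\epsilon/2)\opt\ge\opt/(1+\epsilon).
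\]
The same holds in expectation.

\paragraph{Homogeneous Models Give Hard Instances.}
Take $X$ from Proposition~\ref{prop:lower}, and suppose that its encoding has at most $n^{1/3}$ nodes, where $n$ is large. Add isolated nodes to reach $n$ nodes, and number the ports according to the tags. Then $\opt\ge(1+\nu(1-\xi))|X|\ge\nu|X|$.

Consider a randomised algorithm that runs for at most $R-O(1)$ rounds, with a sufficiently large constant. Give the non-isolated nodes independent uniform identifiers from $\{1,\dots,n\}$. These are distinct with probability $1-o(1)$, in which case the isolated nodes get the unused identifiers. Extend the algorithm arbitrarily to neighbourhoods with repeated identifiers. Assign each gadget of the encoding to an adjacent node of $X$, edge gadgets to their tails, and regard its identifiers and random bits as part of that node's seed.

The algorithm followed by the rule of Lemma~\ref{lem:encode}(b) is now an $R$-round random labelling. So for some assignment of distinct identifiers, the expected value of the output is at most
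\[
(1+o(1))(1+2\nu\xi)|X|<2|X|\le(\epsilon/2)\opt .
\]
The algorithm does not find a $(1/\epsilon)$-approximation, either in expectation or with probability $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\PI=\PI(\Pp)$ for the presentation of Theorem~\ref{thm:models}.

For (a), let $R$ be a sufficiently large multiple of $\log\log n$. Then there is no $(R,\xi/8)$-model with at most $2n$ nodes. Compute a proper $y$ in $O(\log^*n)$ rounds, compute $z$ by Proposition~\ref{prop:upper}, and use the first observation.

For (b), let $R$ be a sufficiently small multiple of $\log\log n$. Theorem~\ref{thm:models}(b) and Proposition~\ref{prop:lower} give an instance whose encoding has at most $n^{1/3}$ nodes. Use the second observation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Kharlampovich \cite{Kh} constructed a finitely presented soluble group $\Lambda=\langle T\mid\Rel\rangle$ with an undecidable word problem. Given a word $u$, construct $\PI(\Pp)$ for $\Pp=(T,\Rel,u)$.

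Suppose that $u=1$ in $\Lambda$. Then $u$ is a product of conjugates of relators and their inverses, so for some constant $R$ it is closed at every $R$-deep node. There is no $(R,\xi/8)$-model, and Proposition~\ref{prop:upper} computes $z$ in constant time. Choose $y$ uniformly at random. A node that would be happy under a proper $y$ needs only one pair of distinct nodes to get distinct colours. This fails with probability $1/\chi\le\xi$. By the first observation we are in case~(a).

Suppose that $u\ne1$. Soluble groups are amenable. So for every $R$, the Cayley graph of $\Lambda$ has a finite set of nodes that contains the radius-$(R+\ell_0+1)$ neighbourhoods of a $1-\xi$ fraction of its members. This set induces a homogeneous $(R,1-\xi)$-model. By the second observation we are in case~(b).
\end{proof}

\section{A Presentation with Doubly Exponential Models}\label{sec:construction}

It remains to prove Theorem~\ref{thm:models}. We take a group $H$ with property~(T) and add two letters that conjugate $H$ onto two commuting subgroups of itself. Doing this $\ell$ times produces $2^\ell$ commuting non-abelian subgroups, which need doubly exponentially many points to act on.

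\subsection{The Presentation}

For a ring element $Y$ and $i\ne j$, let $e_{ij}(Y)$ be the $3\times3$ elementary matrix with $Y$ in position $(i,j)$. Ershov and Jaikin-Zapirain \cite{EJ} proved that, over any finitely generated associative ring with $1$, the group generated by these matrices has property~(T). Let $H$ be this group over the free associative algebra $\F_2\langle\gp,\gf,\gs,\gc,\bar\gc\rangle$, and let
\[
T_H=\bigl\{e_{ij}(Y): i\ne j,\ Y\in\{1,\gp,\gf,\gs,\gc,\bar\gc\}\bigr\}.
\]
These $36$ elements are involutions, and $[e_{ij}(Y),e_{jl}(Y')]=e_{il}(YY')$ for distinct $i,j,l$. So for every monomial $Y$, the matrix $e_{ij}(Y)$ is a product of elements of $T_H$, and $T_H$ generates $H$. Define monomials
\[
\psi(1)=\gp,\qquad\psi(\gc)=\gp\gs\gc,\qquad\psi(\bar\gc)=\gp\bar\gc\gs,\qquad\psi(Y)=\gp\gc Y\bar\gc\quad\text{for }Y\in\{\gp,\gf,\gs\}.
\]
For $a=e_{ij}(Y)\in T_H$, fix words $\varphi_0(a)$ and $\varphi_1(a)$ over $T_H$, without inverse letters, that represent $e_{ij}(\psi(Y))$ and $e_{ij}(\gf\,\psi(Y)\,\gf)$, respectively.

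Let $T=T_H\cup\{t_0,t_1\}$. The set $\Rel$ consists of the words $\lambda\lambda^{-1}$, the words $\Rel_H$ from Lemma~\ref{lem:T}, and the words
\begin{equation}\label{eq:rel}
t_iat_i^{-1}\varphi_i(a)^{-1}\qquad\text{and}\qquad[t_0at_0^{-1},\,t_1bt_1^{-1}]
\end{equation}
for $a,b\in T_H$ and $i\in\{0,1\}$. The marked word is $u=[e_{12}(1),e_{23}(1)]$.

\subsection{Proof of Theorem~\ref{thm:models}(a)}

Let $(Z,D)$ be an $(R,\beta)$-model. Extend the partial injections to permutations; the nodes of $D$ remain $R$-deep and moved by $u$. In this subsection $M$ and $\En$ refer to the $T_H$-edges, $\tau$ is the constant of Lemma~\ref{lem:T} for $H$, and $k=\lfloor R/3\rfloor$. Let $\ell=\lfloor c_0R\rfloor\le k$ for a small constant $c_0>0$.

\paragraph{An Almost Invariant Distribution.}
Let $V\supseteq D$ be the set of $2k$-deep nodes, and let $\mu=M^k\one_V/|V|$. This is a probability distribution supported on $k$-deep nodes. For words $g$ and $g'$, define
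\[
\disp(g)=\sum_x|\mu(xg)-\mu(x)|,\qquad\err(g,g')=\mu\{x: xgg'\ne xg'g\}.
\]
The number $\disp(g)$ is the $\ell^1$-distance between $\mu$ and its image under $g$. So it is subadditive, and it depends only on how $g$ acts on the support of $\mu$. Lemma~\ref{lem:T} gives $\En(M^k\one_V)\le36\tau^k|Z|$. By Cauchy--Schwarz,
\[
\disp(a)\le\gamma:=6\tau^{k/2}/\beta\qquad\text{for all }a\in T_H .
\]

\paragraph{Many Commuting Copies.}
For a binary string $w=w_1\dots w_j$ with $j\le\ell$ and a word $v$, write $t_w=t_{w_1}\cdots t_{w_j}$ and $v^w=t_wvt_w^{-1}$. If $\mu(x)>0$, then $xt_w$ is sound. So for $|w|<\ell$ and $a,b\in T_H$, the relators~\eqref{eq:rel} give
\begin{equation}\label{eq:expand}
xa^{wi}=x\,\varphi_i(a)^w\qquad\text{and}\qquad xa^{w0}b^{w1}=xb^{w1}a^{w0}.
\end{equation}
Let $m\ge2$ bound the lengths of the words $\varphi_i(a)$. By induction on $|w|$, the first identity gives $\disp(a^w)\le\gamma_1:=m^\ell\gamma$ for all $|w|\le\ell$.

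Call two strings \emph{incomparable} if neither is a prefix of the other. Let $E_j$ be the maximum of $\err(a^w,b^{w'})$ over all $a,b\in T_H$ and all incomparable $w,w'$ of length at most $\ell$ with $|w|+|w'|\le j$. If $w$ and $w'$ differ only in their last bit, the error is $0$ by~\eqref{eq:expand}; in particular $E_2=0$. Otherwise we may assume that $w=vi$, where $v$ and $w'$ are still incomparable. Put $g=b^{w'}$ and draw $x$ from $\mu$.

We have $xa^wg=x\,\varphi_i(a)^v g$. Move $g$ to the front by at most $m$ swaps. Each swap takes place at a node whose distribution is within $m\gamma_1$ of $\mu$, so it fails with probability at most $E_{j-1}+m\gamma_1$. Finally, $xg\,\varphi_i(a)^v=xga^w$ unless $\mu(xg)=0$, which has probability at most $\gamma_1$. Hence $E_j\le mE_{j-1}+(m^2+1)\gamma_1$, and so $E_{2\ell}\le2^{O(\ell)}\gamma$.

From now on let $a=e_{12}(1)$ and $b=e_{23}(1)$. For $w\in\{0,1\}^\ell$, the set $D'=Dt_w^{-1}$ lies in $V$, and $xa^wb^w\ne xb^wa^w$ for all $x\in D'$. The matrix $M^k$ is non-negative and positive semidefinite, and it fixes the constant functions. Therefore
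\begin{equation}\label{eq:active}
\err(a^w,b^w)\ge\mu(D')\ge\frac{\langle M^k\one_{D'},\one_{D'}\rangle}{|Z|}\ge\frac{|D'|^2}{|Z|^2}\ge\beta^2 .
\end{equation}

\paragraph{A Protocol for Disjointness.}
Suppose Alice and Bob hold subsets $I$ and $J$ of an $N$-element set, with the promise that $|I\cap J|\le1$. Deciding whether $I\cap J=\emptyset$ with public coins and error at most $1/3$ takes $\Omega(N)$ bits of communication \cite{Raz}. We use $Z$ to solve this problem for $I,J\subseteq\{0,1\}^\ell$.

Let $a_I=\prod_{w\in I}a^w$ and $b_J=\prod_{w\in J}b^w$, in lexicographic order. The players draw $x$ from $\mu$ with public coins. Alice sends $xa_I$, and Bob replies with $xa_Ib_J$ and $xb_J$. Alice then tests whether $xa_Ib_J=xb_Ja_I$. This takes $3\lceil\log_2|Z|\rceil$ bits.

The two words have at most $2^{\ell+1}$ factors each. Swapping two adjacent factors with different strings changes the endpoint with probability at most $E_{2\ell}+2^{\ell+1}\gamma_1$. So $O(4^\ell)$ such swaps all succeed except with probability $2^{O(\ell)}\gamma$. This is at most $\beta^2/4$ if $c_0$ is small and $R$ is large.

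If $I\cap J=\emptyset$, such swaps turn $a_Ib_J$ into $b_Ja_I$. The test then finds a difference with probability at most $\beta^2/4$. If $I\cap J=\{w\}$, they turn the two words into $a^wb^wg$ and $b^wa^wg$, where $g=a_{I\setminus\{w\}}b_{J\setminus\{w\}}$. By~\eqref{eq:active}, the test then finds a difference with probability at least $3\beta^2/4$.

A number of repetitions that depends only on $\beta$ separates the two cases. Hence $\log|Z|=\Omega(2^\ell)$, which proves part~(a).\qed

\subsection{Proof of Theorem~\ref{thm:models}(b)}

\paragraph{Finite Quotients.}
For $N\ge2$, let $V_N$ be the $\F_2$-vector space whose basis consists of the binary strings with positions $0,\dots,N-1$, taken modulo $N$. Let the free algebra act on $V_N$ as follows.
\begin{itemize}
\item $\gp$ fixes the strings that start with $0$ and maps the others to zero.
\item $\gf$ flips the bit in position $0$.
\item $\gs$ swaps the bits in positions $0$ and $1$.
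\item $\gc$ moves the bit in each position $i$ to position $i+1$, and $\bar\gc=\gc^{-1}$.
\end{itemize}
This gives a homomorphism from $H$ to $G_N=\mathrm{GL}_3(\End V_N)$. We use the same name for an element of $T_H$ and for its image.

For $Y\in\End V_{N-1}$, let $Y^+\in\End V_N$ act as $Y$ on positions $1,\dots,N-1$ of the strings that start with $0$, and map the other strings to zero. Conjugation by $\gc$ shifts positions by one, and $\gs\gc$ rotates positions $1,\dots,N-1$ while fixing position $0$. So $Y^+=\psi(Y)$ for $Y\in\{1,\gp,\gf,\gs,\gc,\bar\gc\}$.

Define an injective homomorphism $\iota\colon G_{N-1}\to G_N$ by $\iota(g)=1+(g-1)^+$, applying $Y\mapsto Y^+$ to each entry. Let $F=\operatorname{diag}(\gf,\gf,\gf)$. For $a\in T_H$ we have
\[
\iota(a)=\varphi_0(a)\qquad\text{and}\qquad F\iota(a)F=\varphi_1(a)\qquad\text{in }G_N.
\]
The group $\iota(G_{N-1})$ acts only on strings that start with $0$, and $F\iota(G_{N-1})F$ acts only on strings that start with $1$. So these two subgroups commute.

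\paragraph{The Model.}
Let $\ell=2R+1$ and $m=3\ell+1$. Put $N_0=10m$ and $N_1=N_0+\lceil(2\ell+2)/(1-\beta)\rceil$. Write $\iota_N=\iota^{N_1-N}\colon G_N\to G_{N_1}$. The nodes of $Z$ are the pairs $(N,g)$ with $N_0\le N\le N_1$ and $g\in G_{N_1}$. The edges are
\[
(N,g)a=(N,\,g\,\iota_N(a)),\qquad(N,g)t_0=(N-1,\,g),\qquad(N,g)t_1=(N-1,\,g\,\iota_N(F)),
\]
where $a\in T_H$, and the last two are defined for $N>N_0$. Since $N_1=O(R)$,
\[
|Z|\le N_1\cdot2^{9\cdot4^{N_1}}=2^{2^{O(R)}}.
\]

By the previous paragraph, all nodes with $N_0<N<N_1$ are sound. The word $u$ represents $e_{13}(1)\ne1$ in each $G_N$, so it moves every node. Let $D$ consist of the nodes with $N_0+\ell<N<N_1-\ell$. Then $(Z,D)$ is an $(R,\beta)$-model.

\paragraph{Homogeneity.}
Let $N_0+\ell\le N\le N_1-\ell$, and let $w$ be a word of length at most $\ell$. Then $w$ is defined at $(N,g)$. We show that whether it is closed does not depend on $N$ or $g$. As $\ell=2R+1$, this determines the radius-$R$ neighbourhood.

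The word $w$ is closed exactly when its total exponent in $t_0$ and $t_1$ is zero and a certain product is trivial in $G_{N+\ell}$. This product has at most $\ell$ factors of the form $\iota^j(b)$, where $b\in T_H\cup\{F\}$ and $0\le j\le2\ell$. The sequence of pairs $(j,b)$ depends only on $w$.

Each entry of $\iota^j(b)$ is a sum of terms $Y\gc^e$ with $|e|\le1$, where $Y$ acts only on positions $-1,\dots,j+1$, in a way that does not depend on $N$. This is clear unless $b$ involves $\gc$ or $\bar\gc$. In that case it holds because the rotation of all positions from $j$ onwards equals $\gc$ followed by a fixed permutation of positions $0,\dots,j$.

Multiply out and move the powers of $\gc$ to the right. Each entry of the product minus the identity takes the form
\[
\sum_{|e|\le\ell}Y_e\,\gc^e,
\]
where the $Y_e$ act on positions $-m,\dots,m$ and do not depend on $N$.

We claim that this sum is zero only if every $Y_e$ is zero. Apply it to a string that is arbitrary in positions $-2m,\dots,2m$, has a $1$ in position $5m$, and is $0$ elsewhere. There are at least $10m$ positions. So the term $Y_e\gc^e$ produces only strings whose unique $1$ in positions $4m,\dots,6m$ is at $5m+e$, and different terms cannot cancel. As the string varies, its rotation by $e$ takes every possible value in positions $-m,\dots,m$. This proves the claim.

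The condition that all $Y_e$ vanish does not involve $N$ or $g$. So the model is homogeneous, and Theorem~\ref{thm:models} follows.\qed

\end{document}
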